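# Clustering and Column Subset Selection with Two Nonzeros per Column: Equivalence up to a Factor 2 and Dimension-Free Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of column subset selection (CSS) on the edge matrix of a graph is known to equal the NCut or RatioCut of a clustering. We extend this identity to every real matrix with at most two nonzeros per column. We also prove a converse that loses a factor 2, which is best possible even for graphs. We then use the converse to remove the dimension from the error bound for these matrices. If the rows have norm at most 1 and the $r$th largest singular value $\sigma_r$ is positive, some $r$ columns have squared Frobenius error $O(1/\sigma_r^2)$ times that of the best rank-$r$ approximation. This factor is optimal as a function of $\sigma_r$, and the bound fails with three nonzeros per column. For a graph with normalized Laplacian eigenvalues $\lambda_1\le\lambda_2\le\cdots$ and $\lambda_{k+1}>0$, we obtain a partition into exactly $k$ connected clusters with NCut $O\big(\sqrt{\log(k+1)/\lambda_{k+1}}\big)(\lambda_1+\cdots+\lambda_k)$.

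## Introduction

### The Graph Spectral Clustering (GSC) Problem

Consider a graph on $n$ nodes with edge weights $w_{ij}\ge0$ and node weights $p_i>0$. For a node set $A$, write $C(A)$ for the weight of the edges leaving it, and $V(A)=\sum_{i\in A}p_i$. A partition into $k$ nonempty sets is scored by

$$\mathrm{gCut}(A_1,\ldots,A_k)=\sum_{t=1}^k \frac{C(A_t)}{V(A_t)}.\tag{1}$$

This is RatioCut for $p_i=1$ and NCut for $p_i=\sum_j w_{ij}$.

Let $e_i$ be the $i$th coordinate vector and $P=\mathrm{diag}(p)$. The *edge matrix* has one column $\sqrt{w_{ij}}\,P^{-1/2}(e_i-e_j)$ for each edge. A *signed edge matrix* may use either $e_i-e_j$ or $e_i+e_j$ in each column.

### The Column Subset Selection (CSS) Problem

For a real $n\times m$ matrix $X$ and a set $S$ of its columns, put

$$\mathrm{ApproxErr}(X,X_S)=\min_B\|X-X_SB\|_F^2.\tag{2}$$

CSS asks for at most $r$ columns that minimize (2). We omit a conventional factor $1/2$ from both (1) and (2). We call $X$ *two-sparse* if each column has at most two nonzeros, of any sign and size.

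Wan et al. (2024) proved that a selection of rank $n-k$ from an edge matrix has error equal to the gCut of its $k$ connected components. Their abstract also asserts a converse, with equal values, for any clustering. That converse needs each cluster to be connected. We strengthen the equivalence in three ways.

1. The identity holds for all two-sparse matrices. These are exactly the matrices for which every selection leaves an orthogonal complement spanned by disjointly supported vectors.
2. Every clustering gives a selection with at most twice its value. The constant 2 cannot be lowered.
3. For two-sparse matrices with rows of norm at most 1 and $\sigma_r>0$, the optimal error is within a factor $O(1/\sigma_r^2)$ of the spectral lower bound. For signed edge matrices the factor is also $O(\sqrt{\log(k+1)}/\sigma_r)$, where $k=n-r$.

For general matrices, the optimal factor in terms of $r$ is $r+1$ (Deshpande et al. 2006). Better factors are known under assumptions on the spectrum (Dereziński, Khanna, and Mahoney 2020). Theorem 3(c) shows that item 3 cannot follow from the spectrum and the row norms alone.

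For graphs, the closest results give $k$ disjoint sets, each of small conductance. Kwok et al. (2013, Corollary 1.3) obtain conductance $O(k^7\lambda_k/\sqrt{\lambda_{k+1}})$, and Li (2026) obtains $O(\sqrt{\lambda_k\log(k+1)})$. Our bound implies both of the resulting estimates for NCut. It replaces $k^7$ by $\sqrt{\log(k+1)}$ in the first, and multiplies the second by at most $\sqrt{\lambda_k/\lambda_{k+1}}$. Those results control the worst cluster, whereas ours controls the sum (1).

## Equivalence between GSC and CSS for Two-Sparse Matrices

Treat the rows of a two-sparse $X$ as nodes. We write a column as $x=ae_i+be_j$, and regard it as an edge when $ab\ne0$. This is a gain graph, and the rank computation in Theorem 1(a) is classical for such graphs (Zaslavsky 1991). Define

$$L=XX^T,\qquad \mathcal E(y)=\|X^Ty\|^2,\qquad R(y)=\mathcal E(y)/\|y\|^2.$$

An edge $x$ is *tight* for $y$ if $x^Ty=0$. A *cluster* is a nonzero vector whose support is connected by its tight edges, and its cost is $R(y)$. A *$k$-clustering* $Y$ consists of $k$ clusters with disjoint supports, which need not cover all nodes. Put $\mathrm{gCut}(Y)=\sum_{y\in Y}R(y)$.

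For an edge matrix, the clusters are the nonzero multiples of $P^{1/2}\mathbf 1_A$ with $A$ connected. Their cost is $C(A)/V(A)$, in agreement with (1).

**Theorem 1.**

(a) Let $X$ be two-sparse and let $X_S$ have rank $n-k$. The orthogonal complement of the columns in $S$ is spanned by a $k$-clustering $Y$, whose supports are components of the graph formed by $S$. Moreover, $\mathrm{ApproxErr}(X,X_S)=\mathrm{gCut}(Y)$.

(b) From any $k$-clustering $Y$ of a two-sparse $X$, one can compute a set $S$ of at most $n-k$ independent columns with $\mathrm{ApproxErr}(X,X_S)\le2\,\mathrm{gCut}(Y)$. For an edge matrix, the same holds for any $k$ disjoint nonempty node sets.

(c) If a column has three or more nonzeros, its orthogonal complement is not spanned by disjointly supported vectors.

(d) Let $k\ge4$ and $\varepsilon>0$. For each of NCut and RatioCut, there is a connected graph on which every selection of at most $n-k$ columns has error at least $2-\frac2{k-1}-\varepsilon$ times the value of the best $k$-partition.

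Daneshgar and Javadi (2012, Theorem 1) complete disjoint sets in a graph to a partition at a loss of $2-2/k$. Their parts may be disconnected, so they need not come from a selection. The example for (d) modifies their star example.

**Proof:** (a) Let $y$ be orthogonal to the columns in $S$. Along a selected edge, $ay_i+by_j=0$ determines either coordinate from the other. Thus on each component the solutions form a space of dimension 0 or 1, and a nonzero solution is a cluster supported on the whole component. Normalizing these solutions gives an orthonormal basis $y_1,\ldots,y_k$ of the complement. The residual $\sum_t y_ty_t^TX$ has squared norm $\sum_t\mathcal E(y_t)$.

(b) Scale the clusters $y_1,\ldots,y_k$ to unit length. Select a spanning tree of tight edges in each support, and all columns supported on uncovered nodes. By the proof of (a), the complement now has an orthonormal basis $y_1,\ldots,y_k,z_1,\ldots,z_l$. The $z_j$ are supported on distinct components of the uncovered subgraph.

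Let $J_j$ be the set of columns with $x^Tz_j\ne0$. Each such column joins the support of $z_j$ to the support of one cluster $y_{t(x)}$, so the sets $J_j$ are disjoint. Put $a_x=x^Tz_j$ and $b_x=x^Ty_{t(x)}$. From each nonempty $J_j$, select one more column $x_j$, with probability proportional to $a_{x_j}^2$.

The new complement is spanned by the $z_j$ with $J_j=\emptyset$, which cost nothing, and the $k$ vectors

$$y_t'=y_t-\sum_{j:\,t(x_j)=t}\frac{b_{x_j}}{a_{x_j}}\,z_j.$$

All supports are disjoint and $\|y_t'\|\ge1$, so the error is at most $\sum_t\mathcal E(y_t')$. Columns outside the sets $J_j$ contribute to this sum exactly what they contributed to $\mathrm{gCut}(Y)$. The columns of $J_j$ contributed $\sum_{x\in J_j}b_x^2$. Their expected contribution is now

$$2\sum_{x\in J_j}b_x^2-\frac{2\sum_t\big(\sum_{x\in J_j,\,t(x)=t}a_xb_x\big)^2}{\sum_{x\in J_j}a_x^2}\le2\sum_{x\in J_j}b_x^2.$$

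This contribution depends only on $x_j$. Choose the best $x_j$ for each $j$, and keep a basis of the selected columns.

For the last assertion, $C(A)/V(A)$ is a weighted mean of the ratios of the components of $A$. Replace each set by its best component.

(c) Any $n-1$ disjointly supported nonzero vectors include at least $n-2$ multiples of coordinate vectors. A column orthogonal to them has at most two nonzeros.

(d) Take paths $\Pi_1,\ldots,\Pi_{k-1}$ with $\ell$ nodes each and a path $\Pi_k$ with $\ell^2$ nodes, all with unit edge weights. Join a new node $o$ to each of $\Pi_1,\ldots,\Pi_{k-1}$ by an edge of weight $\delta$. Join $\Pi_k$ to $\Pi_1$ by an edge of weight $\delta^2$. By (a), the optimal CSS error is the best value of a partition into $k$ connected sets.

Fix $\ell$ and let $\delta\to0$. A partition that splits a path has value bounded away from zero. Every other $k$-partition merges exactly two of the $k+1$ pieces. Let $v,v',v_o$ be the limiting volumes of $\Pi_1,\Pi_k,\{o\}$. Then $v=\Theta(\ell)$, $v'=\Theta(\ell^2)$ and $v_o\le1$. Up to terms $o(\delta)$:

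- Merging $o$ with $\Pi_k$ gives a disconnected cluster, and has value $\delta(k-1)\big(\frac1v+\frac1{v'+v_o}\big)$.
- Merging $o$ with another path has value $\delta(k-2)\big(\frac1v+\frac1{v+v_o}\big)$.
- The only other connected merger, $\Pi_1$ with $\Pi_k$, leaves $o$ alone and has value at least $\delta(k-1)$.

As $\ell\to\infty$, the ratio of the best connected option to the first option tends to $2(k-2)/(k-1)$. □

An exact CSS algorithm on an edge matrix therefore finds the best partition into connected sets. Among all partitions, this is a 2-approximation.

## Dimension-Free Column Selection and Spectral Clustering

In this section, $X$ is two-sparse and its rows have norm at most 1. This holds for the NCut edge matrix, and can always be arranged by scaling $X$. Let $\lambda_1\le\cdots\le\lambda_n$ be the eigenvalues of $L$. Fix $1\le k<n$ with $\lambda_{k+1}>0$, and set

$$\Lambda=\lambda_1+\cdots+\lambda_k,\qquad \mu=\lambda_{k+1},\qquad \eta=\Lambda/\mu\le k.$$

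With $r=n-k$, we have $\mu=\sigma_r^2$, and $\Lambda$ is the squared error of the best rank-$r$ approximation. Let OPT be the least error of a selection of at most $n-k$ columns, so that $\mathrm{OPT}\ge\Lambda$. The symbols $\lesssim$ and $O(\cdot)$ hide only absolute multiplicative constants.

**Theorem 2.** Under these assumptions:

(a) $\mathrm{OPT}\lesssim\Lambda/\mu$, and Algorithm 1 attains this bound.

(b) If $X$ is an edge matrix or a signed edge matrix, then $\mathrm{OPT}\lesssim\sqrt{\log(2+\eta)}\;\Lambda/\sqrt\mu$.

(c) In general, $\mathrm{OPT}\lesssim\sqrt{k\Lambda\log(2+\eta)}$.

Since $\mu>0$, a selection can be enlarged to rank exactly $n-k$ without increasing its error. For an edge matrix, Theorem 1(a) then gives a partition into exactly $k$ connected sets with the same bound on gCut.

> **Algorithm 1: Column selection through clustering**
>
> **Input:** $X$ and $k$ as above. **Output:** at most $n-k$ columns.
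>
> 1. Compute the bottom $k$ eigenvectors of $L$ and the regular centers of Lemma 3.
> 2. For each regular center $c$, apply Lemma 1 to a bottom eigenvector of the principal submatrix of $L$ on $B(c,0.2)$.
> 3. Keep $k$ of these clusters, or all of them if there are fewer. Convert them to a selection by Theorem 1(b).
> 4. Discard columns until at most $n-k$ remain.

The algorithm is deterministic and uses $O(k)$ eigendecompositions and linear programs.

### Rounding a Vector to a Cluster

Put $Q(t)=t|t|$ and $N(f)=\sum_x|Q(af_i)+Q(bf_j)|$. This substitution is the squaring step in the proof of Cheeger's inequality. It suits two-sparse matrices because $Q$ is multiplicative and $Q(\alpha)+Q(\beta)$ has the sign of $\alpha+\beta$. Checking the two sign cases gives

$$\tfrac12(\alpha+\beta)^2\le|Q(\alpha)+Q(\beta)|\le|\alpha+\beta|(|\alpha|+|\beta|).\tag{3}$$

The bound on the row norms gives

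$$\sum_x(|af_i|+|bf_j|)^2\le2\|f\|^2.\tag{4}$$

Hence $\|L\|\le2$ and $\frac12\mathcal E(f)\le N(f)\le\sqrt{2\mathcal E(f)}\,\|f\|$.

**Lemma 1.** For every $f\ne0$ there is a cluster $y$, supported in $\operatorname{supp}f$, with $R(y)\le2N(f)/\|f\|^2$.

**Proof:** Let $\|f\|=1$ and $s_i=\operatorname{sign}f_i$. Consider the problem

$$\text{minimize }N(y)\quad\text{subject to}\quad\operatorname{supp}y\subseteq\operatorname{supp}f,\quad\sum_i s_iQ(y_i)=1.\tag{5}$$

In the variables $u_i=Q(y_i)$, this is a linear program. The vector $f$ is feasible, and every feasible $y$ has $\|y\|\ge1$. So every optimum has $R(y)\le2N(f)$.

Choose an optimum with the largest total number of vanishing coordinates and vanishing summands of $N$. Suppose that its tight edges leave at least two components on its support. Multiply $u$ on two of them by $1+\varepsilon c$ and $1+\varepsilon c'$, where $(c,c')\ne0$ is chosen to preserve the constraint.

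Vanishing terms stay zero. The objective is affine in $\varepsilon$, and hence constant by optimality, until a new term vanishes. A new term does vanish for some positive or negative $\varepsilon$, which contradicts our choice. The same step, repeated, turns any optimum into a cluster. □

For a nonempty node set $A$, let $\nu(A)\le\nu'(A)$ be the two smallest eigenvalues of the principal submatrix $L[A]$. If $|A|=1$, set $\nu'(A)=2$.

**Lemma 2.** Write $\nu=\nu(A)$ and suppose $\nu'=\nu'(A)>0$. Some cluster supported in $A$ has cost $O(\min\{\sqrt\nu,\ \nu/\nu'\})$. For a signed edge matrix, some such cluster has cost $O(\nu/\sqrt{\nu'})$.

**Proof:** Let $f$ be a unit bottom eigenvector of $L[A]$, extended by zero. Let $y$ be the cluster of Lemma 1 and put $\kappa=N(y)$. Then $R(y)\le2\kappa$ and $\kappa\le\sqrt{2\nu}$.

Let $h=y-f$. Perturb $u=Q(y)$ to $u-\varepsilon Q(h)$, with $Q$ applied entrywise and $\varepsilon>0$. The sum in the constraint of (5) is then at least $1-\varepsilon\|h\|^2$. By optimality and homogeneity, the right derivative of the objective at $\varepsilon=0$ is at least $-\kappa\|h\|^2$. We bound this derivative from above, column by column, using (3).

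- If $|x^Ty|>|x^Tf|$, then $x^Th$ has the sign of $x^Ty$. The derivative of the summand is $-|Q(ah_i)+Q(bh_j)|\le-\frac12(x^Th)^2$.
- Otherwise $|x^Th|\le2|x^Tf|$. The derivative is at most $2|x^Tf|(|ah_i|+|bh_j|)$.

Columns of the second kind contribute at most $4\nu$ to $\mathcal E(h)$. Summing, and applying Cauchy–Schwarz with (4), yields

$$\mathcal E(h)\le4\nu+4\sqrt{2\nu}\,\|h\|+2\kappa\|h\|^2.\tag{6}$$

Next write $y=\gamma f+g$ with $g\perp f$. We have $\sum_i s_iQ(y_i)=1$ and $\sum_i s_iQ(\gamma f_i)=Q(\gamma)$. With (3), this gives

$$\tfrac12|1-\gamma|(1+|\gamma|)\le|1-Q(\gamma)|\le\|g\|(2|\gamma|+\|g\|).$$

If $\|g\|<|1-\gamma|/5$, the right side is at most $\frac{11}{25}|1-\gamma|(1+|\gamma|)$, which is impossible. Therefore

$$\|h\|^2\le26\|g\|^2\le26\,\mathcal E(h)/\nu'.$$

If $\kappa\le\nu'/104$, the last term of (6) is at most $\mathcal E(h)/2$. Then $\mathcal E(h)\lesssim\nu+\sqrt{\nu\mathcal E(h)/\nu'}$, and so $\mathcal E(h)\lesssim\nu/\nu'$. It follows that $R(y)\le2\nu+2\mathcal E(h)\lesssim\nu/\nu'$. If instead $\kappa>\nu'/104$, then $R(y)\le208\kappa^2/\nu'\le416\nu/\nu'$.

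For signed edge matrices we use the step-function argument of Kwok et al. (2013), extended to signed graphs by Atay and Liu (2020). Write $f_i=\sqrt{p_i}\,\varphi_i$. For $\zeta\ge0$, let $d(t)$ be the distance from $t$ to $\{-\zeta,0,\zeta\}$. Split the vector with entries $\sqrt{p_i}\operatorname{sign}(\varphi_i)d(\varphi_i)$ into its part on $\{|\varphi_i|\le\zeta\}$ and its part on $\{|\varphi_i|>\zeta\}$.

Each part comes from an odd 1-Lipschitz function of $\varphi$, so each has $\mathcal E\le\nu$. By continuity, we can choose $\zeta$ so that both have the same norm $\xi$. If $\xi>0$, then $R\le2\nu/\xi^2$ on their two-dimensional span. In either case $\xi^2\le2\nu/\nu'$.

The function $\Psi(t)=\int_0^t d(s)\,ds$ is odd and satisfies

$$|\Psi(t)|\ge t^2/6,\qquad|\Psi(s)-\Psi(t)|\le|s-t|\big(d(s)+|s-t|\big).$$

Define $\tilde f$ by $Q(\tilde f_i)=p_i\Psi(\varphi_i)$. Then $\|\tilde f\|^2\ge1/6$. Since $\sum_jw_{ij}\le p_i$, Cauchy–Schwarz gives

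$$N(\tilde f)=\sum_{\text{edges}}w_{ij}|\Psi(\varphi_i)\pm\Psi(\varphi_j)|\le\sqrt{2\nu}\,\xi+\nu\lesssim\nu/\sqrt{\nu'}.$$

Apply Lemma 1 to $\tilde f$. □

### Finding All but $O(\eta)$ of the Clusters

Let $U$ be an $n\times k$ matrix of orthonormal bottom eigenvectors of $L$, with rows $F_i$. Define the *mass* of a node by $M_i=\|F_i\|^2$, and put $M(A)=\sum_{i\in A}M_i$. Let $\theta_{ij}\in[0,\pi/2]$ be the angle between the lines through $F_i$ and $F_j$, taken to be $\pi/2$ if either vector is zero. Put $B(i,s)=\{j:\theta_{ij}\le s\}$. We have

$$\sum_iM_i=k,\qquad\sum_x\|aF_i+bF_j\|^2=\Lambda,\qquad\sum_jM_j\cos^2\theta_{ij}=1\quad(F_i\ne0).\tag{7}$$

If a map $\psi$ is $K$-Lipschitz and $\psi(tv)=t\psi(v)$ for all real $t$, then

$$\|a\psi(v)+b\psi(v')\|=\|\psi(av)-\psi(-bv')\|\le K\|av+bv'\|.\tag{8}$$

We apply this to an angular cutoff, as in Lee, Oveis Gharan, and Trevisan (2014). We also apply it to a normalized tensor power, a device from the rounding of semidefinite programs (Barak, Raghavendra, and Steurer 2011).

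Define $\delta_i=\sum_jM_j\cos^2\theta_{ij}\sin^2\theta_{ij}$. Call $i$ *typical* if $F_i\ne0$ and $\delta_i\le10^{-3}$.

**Lemma 3.** On typical nodes, $\theta_{ij}\le0.2$ is an equivalence relation, and inequivalent nodes have $\theta_{ij}>1$. In each class, choose a node of least $\delta_i$ as its *center*. Call a center $c$ *regular* if $\nu'(B(c,0.2))\ge\mu/2$. Let $Z$ be the set of nodes outside all the balls $B(c,0.1)$. Then:

(i) $\sum_c\delta_c\lesssim\eta$ and $M(Z)\lesssim\eta$. For $0.1\le s\le0.3$, we have $|M(B(c,s))-1|\le400\delta_c$.

(ii) $\sum_c\nu(B(c,0.2))\lesssim\Lambda$.

(iii) There are at most $2k$ centers. At least $k-O(\eta)$ are regular, and $O(\eta)$ are irregular.

**Proof:** Let $\psi(v)=v\otimes v\otimes v/\|v\|^2$, with $\psi(0)=0$. Its radial and tangential derivatives are orthogonal and have norms $1$ and $\sqrt3$, so it is $\sqrt3$-Lipschitz. Let $T$ be the matrix with rows $\psi(F_i)$. By (8), $\operatorname{Trace}(T^TLT)\le3\Lambda$. Also,

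$$\|T\|_F^2=k=\sum_{i,j}M_iM_j\cos^2\theta_{ij},\qquad\|U^TT\|_F^2=\sum_{i,j}M_iM_j\cos^4\theta_{ij}.$$

Since $L\succeq\mu(I-UU^T)$, subtraction gives

$$\sum_iM_i\delta_i\le3\eta.\tag{9}$$

For a typical $i$, (7) gives

$$M(B(i,0.1))-1=\sum_{j:\,\theta_{ij}\le0.1}M_j\sin^2\theta_{ij}-\sum_{j:\,\theta_{ij}>0.1}M_j\cos^2\theta_{ij}.$$

Each of these two sums is at most $200\delta_i$. Moreover, $\cos^2\theta\sin^2\theta\ge1/200$ on $[0.1,1.1]$. Thus

$$|M(B(i,0.1))-1|\le200\delta_i,\qquad M\big(B(i,1.1)\setminus B(i,0.1)\big)\le200\delta_i.\tag{10}$$

Suppose typical nodes had $0.2<\theta_{ij}\le1$. Then $B(j,0.1)$, of mass at least $0.8$, would lie in an annulus around $i$ of mass at most $0.2$. This proves the opening assertion.

(i) Every node in $B(c,0.1)$ has $\delta_i\ge\delta_c$. These balls are disjoint, so (9) gives $0.8\sum_c\delta_c\le3\eta$. The nontypical nodes have total mass at most $3000\eta$. The typical nodes in $Z$ lie in the annuli around the centers, which have total mass at most $200\sum_c\delta_c$. The last claim follows from (10).

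(ii) Let $\chi$ equal 1 on $[0,0.1]$, equal 0 from $0.2$ on, and be linear in between. Define

$$\psi_c(v)=\chi(\theta)\,\langle v,F_c\rangle/\|F_c\|,$$

where $\theta$ is the angle between the lines through $v$ and $F_c$. Each $\psi_c$ has gradient of norm at most 11, and their supports meet only at the origin. So the map $(\psi_c)_c$ is 11-Lipschitz. By (8), the vectors $f_c=(\psi_c(F_i))_i$ satisfy $\sum_c\mathcal E(f_c)\le121\Lambda$. Each $f_c$ is supported in $B(c,0.2)$ and has $\|f_c\|^2\ge1-200\delta_c\ge0.8$.

(iii) Let $k'$ be the number of centers. Summing masses gives $0.8k'\le k$ and $|k'-k|\lesssim\eta$.

A column meets at most two of the balls $B(c,0.2)$. Hence $\mathcal E(\sum_cg_c)\le2\sum_c\mathcal E(g_c)$ whenever each $g_c$ is supported in $B(c,0.2)$. By the minimax principle, the blocks $L[B(c,0.2)]$ together have at most $k$ eigenvalues below $\mu/2$. By (ii), all but $O(\eta)$ blocks have at least one such eigenvalue. An irregular block has at least two. The number of irregular centers is therefore at most $k-k'+O(\eta)\lesssim\eta$. □

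**Proof of Theorem 2(a):** By Lemmas 2 and 3, Algorithm 1 keeps $k-O(\eta)$ clusters, of total cost $O(\Lambda/\mu)$. Theorem 1(b) loses at most a factor 2. Step 4 discards $O(\eta)$ columns. Each one adds a unit vector to an orthonormal basis of the complement, and so adds at most $\|L\|\le2$ to the error. The total is $O(\Lambda/\mu)$. □

### Finding the Remaining Clusters

For (b) and (c), we must pay less for the missing clusters. We first cut the nodes into parts of bounded mass. The Gaussian labels below follow Chlamtac, Makarychev, and Makarychev (2006). Put $\tau=C_0\sqrt{\log(2+\eta)}$ for a sufficiently large absolute constant $C_0$.

**Lemma 4.** There is a partition of the nodes into parts of mass at most 2, consisting of the balls $B(c,\rho)$ for some $\rho\in[0.2,0.3]$ and of subsets of $Z$, such that

$$\sum_{x\text{ joining different parts}}(a^2M_i+b^2M_j)\lesssim\tau\Lambda/\sqrt\mu.\tag{11}$$

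**Proof:** Draw independent standard Gaussian vectors $g_1,g_2,\ldots$ in $\mathbb R^k$. Say that $g_s$ captures a node $i$ with $F_i\ne0$ if $|\langle g_s,F_i\rangle|\ge\tau\|F_i\|$. This has probability $q\gtrsim e^{-\tau^2/2}/\tau$. Label each such node by the first draw that captures it.

Nodes with $\theta_{ij}=0$ get the same label. For $\theta_{ij}>0$, project a draw onto the plane of $F_i$ and $F_j$. Its direction is uniform, and independently its length exceeds $t$ with probability $e^{-t^2/2}$. Given a length of at least $\tau$, the directions capturing $i$ form two arcs. Those capturing $j$ are the same arcs rotated by $\theta_{ij}$.

A draw therefore captures exactly one of the two nodes with probability $O(\theta_{ij}e^{-\tau^2/2})$. Capturing both requires length at least $\tau/\cos(\theta_{ij}/2)$. Dividing by $q$, we get

$$\Pr[\text{labels differ}]\lesssim\tau\theta_{ij},\qquad\Pr[\text{labels agree}]\lesssim\tau e^{-\tau^2/30}\quad\text{if }\theta_{ij}\ge\pi/6.$$

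Choose $\rho$ uniformly in $[0.2,0.3]$. Form the balls $B(c,\rho)$, each of mass at most $1.4$. Group the other nodes by label, with one extra part for the nodes with $F_i=0$.

*Mass of the parts.* Let $W$ be the sum of $M_iM_j$ over ordered pairs in $Z$ with equal labels and $\theta_{ij}>\pi/6$. Its expectation is $O(\eta^2\tau e^{-\tau^2/30})$, which is at most $1/2$ for large $C_0$. By (7), $M(B(i,\pi/6))\le4/3$. A part of mass above 2 would thus force $W>4/3$. This has probability at most $3/8$.

*Cost of the cut.* If $\theta_{ij}\le0.1$, at most one center has a ball that can separate $i$ from $j$, and it does so with probability at most $10\theta_{ij}$. So every pair is separated with probability $O(\tau\theta_{ij})$.

For an edge $x$, put $\Delta_x=\|aF_i+bF_j\|$ and $s_x=\max\{\|aF_i\|,\|bF_j\|\}$. Since $s_x\sin\theta_{ij}\le\Delta_x$, its expected contribution to (11) is $O(\tau\Delta_xs_x)$. An edge inside one ball $B(c,0.1)$ is never cut. Every other edge satisfies

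$$s_x\lesssim\Delta_x+\|aF_i\|\mathbf 1_{i\in Z}+\|bF_j\|\mathbf 1_{j\in Z}.$$

This follows from the triangle inequality if an end lies in $Z$, and from $\theta_{ij}>0.8$ otherwise. By (4) and (7), the expected total is

$$O\big(\tau(\Lambda+\sqrt{\Lambda M(Z)})\big)=O(\tau\Lambda/\sqrt\mu).$$

With probability at least $3/4$, the total is at most four times its expectation. Both requirements therefore hold with positive probability. □

We finish by choosing among the eigenvalues of the parts. Li (2026) also uses local eigenvalues to reach exactly $k$ sets.

**Proof of Theorem 2(b) and (c):** Fix the partition of Lemma 4. For a part $A$ and a vector $f$ supported in $A$, define

$$H_A(f)=\frac1{\sqrt\mu}\sum_{x\text{ supported in }A}(x^Tf)^2+\sum_{x\text{ joining different parts}}(x^Tf)^2.$$

By (3) and (4), $N(f)\le H_A(f)+\sqrt\mu\,\|f\|^2$. Let $h_1(A)\le h_2(A)\le\cdots$ be the eigenvalues of $H_A$. Lemma 1 gives a cluster in $A$ of cost at most $2(h_1(A)+\sqrt\mu)$.

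*Two clusters in one part.* Suppose $|A|\ge2$, and let $f,g$ be orthonormal eigenvectors for $h_1(A),h_2(A)$. We have $|f_i^2-g_i^2|+2|f_ig_i|\ge f_i^2+g_i^2$. After rotating the pair by $\pi/4$ if necessary, $\sum_i|f_i^2-g_i^2|\ge1$. Put

$$f_i'=\operatorname{sign}(f_i)(|f_i|-|g_i|)_+,\qquad g_i'=\operatorname{sign}(g_i)(|g_i|-|f_i|)_+.$$

These vectors have disjoint supports. Since $\|f\|=\|g\|$, the positive and negative parts of $f_i^2-g_i^2$ each sum to at least $1/2$. Cauchy–Schwarz then gives $\|f'\|,\|g'\|\ge1/4$. By (8) with $K=\sqrt2$, both $H_A(f')$ and $H_A(g')$ are at most $2(h_1(A)+h_2(A))$. Lemma 1 thus gives two disjoint clusters in $A$, of total cost $O(h_2(A)+\sqrt\mu)$.

*Weights.* Put $\omega_1(A)=\min\{M(A),1\}$ and $\omega_2(A)=(M(A)-1)_+$. These weights lie in $[0,1]$, and their sum over all parts is $k$.

Let $v_1,v_2,\ldots$ be an orthonormal eigenbasis of $H_A$. Summing $H_A$ over the restrictions to $A$ of the columns of $U$ gives $\sum_sh_s(A)\|U^Tv_s\|^2$. The coefficients $\|U^Tv_s\|^2$ lie in $[0,1]$ and sum to $M(A)$. Summing over the parts and using (11), we obtain

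$$\sum_A\sum_{s=1}^2\omega_s(A)h_s(A)\lesssim\tau\Lambda/\sqrt\mu,\tag{12}$$

where terms of weight zero are omitted.

*Choosing $k$ clusters.* Call each pair $(A,s)$ of positive weight an *item*. If $A$ is the ball of a regular center $c$, price $(A,1)$ at the cost of the cluster that Lemma 2 gives in $B(c,0.2)\subseteq A$. Let $\Gamma$ be the sum of these prices. Price every other item at $h_s(A)+\sqrt\mu$.

The other items come from subsets of $Z$, from irregular balls, or from mass in excess of 1 in regular balls. By Lemma 3, their total weight is $O(\eta)$. Since $\eta\sqrt\mu=\Lambda/\sqrt\mu$, (12) bounds the weighted sum of all prices by $\Gamma+O(\tau\Lambda/\sqrt\mu)$. The weights are at most 1 and sum to $k$, so the total price of the $k$ cheapest items obeys the same bound.

Take two clusters in $A$ if $(A,2)$ is among these items, and one cluster if only $(A,1)$ is. This gives at least $k$ disjoint clusters. Keeping $k$ of them and applying Theorem 1(b) yields

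$$\mathrm{OPT}\lesssim\Gamma+\tau\Lambda/\sqrt\mu.$$

For a signed edge matrix, Lemmas 2 and 3 give $\Gamma\lesssim\Lambda/\sqrt\mu$, which proves (b). In general they give

$$\Gamma\lesssim\sum_c\sqrt{\nu(B(c,0.2))}\lesssim\sqrt{k\Lambda}.$$

Since $\Lambda/\sqrt\mu=\sqrt{\eta\Lambda}\le\sqrt{k\Lambda}$, this proves (c). □

## Optimality of the Bounds

The first two examples below are the standard ones for Cheeger inequalities (Lee, Oveis Gharan, and Trevisan 2014; Kwok et al. 2013). All three have rows of norm at most 1.

**Theorem 3.**

(a) For every $\mu\in(0,3/4]$, there are an edge matrix and a value of $k$ with $\lambda_{k+1}=\mu$ and $\log(2+\eta)=\Theta(1/\mu)$, for which all three bounds of Theorem 2 are tight up to constants. In particular, $\mathrm{OPT}\gtrsim\Lambda/\mu$.

(b) For $k=2$, there are edge matrices with $\eta=1$, arbitrarily small $\mu$, and $\mathrm{OPT}\gtrsim\Lambda/\sqrt\mu$.

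(c) For $k=1$ and infinitely many $n$, there is an $n\times n$ matrix with three nonzeros per column for which $\mu\gtrsim1$, $\Lambda=1/(4n)$, and $\mathrm{OPT}\gtrsim1$.

**Proof:** (a) Write $\mu=2\varepsilon-\varepsilon^2$ with $0<\varepsilon\le1/2$, and let $k=\lceil e^{1/\varepsilon}\rceil$. On $\{0,1\}^{k-1}$, let $T$ be the transition matrix that flips each bit independently with probability $\varepsilon/2$. Take $w_{ij}=T_{ij}$ for $i\ne j$, and $p_i=1$.

The spectrum of $L=I-T$ begins with $0$, then $\varepsilon$ with multiplicity $k-1$, then $\mu$. So $\eta=\Theta(k)$, and all three bounds are $\Theta(k)$.

The small-set expansion theorem (O'Donnell 2014, Section 9.5) states that a set $A$ of density $\alpha$ satisfies

$$C(A)/V(A)\ge1-\alpha^{\varepsilon/(2-\varepsilon)}.$$

At least half the parts of any $k$-partition have $\alpha\le2/k\le k^{-1/2}$. Each of them costs at least $1-e^{-1/4}$. By Theorem 1(a), $\mathrm{OPT}\gtrsim k$.

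(b) Use the NCut edge matrix of the $n$-cycle. Here $\Lambda=\mu=1-\cos(2\pi/n)$, and every 2-partition has NCut at least $2/n$.

(c) There are arbitrarily large simple 4-regular graphs whose normalized Laplacian has second eigenvalue at least an absolute constant $c\in(0,1)$ (Hoory, Linial, and Wigderson 2006). Orient such a graph along an Euler tour, and let $T$ be half the directed adjacency matrix. Then $T$ is doubly stochastic, and $v^TTv\le(1-c)\|v\|^2$ for $v\perp\mathbf 1$. Set

$$X=\tfrac12\big(I-(1-n^{-1/2})T\big).$$

Both $X$ and $X^T$ multiply $\mathbf 1$ by $1/(2\sqrt n)$. On $\mathbf 1^\perp$, all singular values are at least $c/2$. For large $n$, this gives $\Lambda=1/(4n)$ and $\mu\ge c^2/4$. The squared distance from column $j$ to the span of the others is

$$\|X^{-T}e_j\|^{-2}\ge(4+4/c^2)^{-1}.\qquad\square$$

## Conclusions

For every real two-sparse matrix, a column selection is exactly a clustering, and a clustering gives a selection at a loss of at most 2. With rows of norm at most 1, this yields the relative error $O(1/\sigma_r^2)$, which is optimal among factors that depend only on $\sigma_r$. For signed edge matrices and fixed $k=n-r$, the factor improves to the optimal $O(1/\sigma_r)$. We leave open whether that improvement holds for all two-sparse matrices.
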